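# A Dichotomy Theorem for Maximizing Agreements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a function in a given class that agrees with as many labeled examples as possible. A constant function always gives a 2-approximation. Håstad showed that beating this factor is NP-hard for parities, Feldman showed the same for monomials, and several other classes have since been treated one at a time. We determine the approximability of the problem for every class of Boolean functions that is closed under substituting constants and literals for variables. The problem is solvable in polynomial time if the members of the class depend on boundedly many variables, or if the class contains all functions. In every other case it is NP-hard to approximate within $2-\epsilon$, for any constant $\epsilon>0$.

The dichotomy follows from a result about monomials. For every fixed Boolean function $\phi$, it is NP-hard to weakly learn a noisy monomial by any hypothesis that does not have $\phi$ as a projection. Nothing is assumed about the form, size or number of the hypotheses, and their VC dimension may be exponential. The main tool is a junta theorem for functions with an excluded projection.

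## 1 Introduction

We study the complexity of maximizing agreements, the optimization problem behind agnostic learning [20, 21]. For a class $\mathcal C$, the problem $\mathcal C$-MA asks for the member of $\mathcal C$ that is correct on the largest fraction of a given sample. In the relaxed problem $\mathcal C/\mathcal H$-MA, the algorithm competes with $\mathcal C$ but may answer with a member of a larger class $\mathcal H$.

Håstad [19] proved that the trivial factor 2 is optimal for parities. Feldman [12] proved it for monomials and asked about other simple classes. The same factor was later established for halfspaces, decision lists, CNF formulas of bounded width and polynomials of bounded degree over $\mathbb F_2$. Each proof uses the particular form of its hypotheses, such as their clauses or the magnitudes of their weights. This leaves open why the answer is always the same, and whether some other class behaves differently.

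A *projection* of a Boolean function is obtained by replacing each variable by a constant or a literal [26]. All the classes above are closed under projections. We classify every class with this property. Call a class *bounded* if, for some constant $k$, each of its members depends on at most $k$ variables.

**Theorem 1** *Let $\mathcal C$ be a class of Boolean functions closed under projections. If $\mathcal C$ is bounded or contains all functions, then $\mathcal C$-MA is solvable in polynomial time. Otherwise, for every constant $\epsilon>0$, it is NP-hard to approximate within a factor of $2-\epsilon$.*

The hard cases all come from one reduction. Call a function *$r$-universal* if every Boolean function of $r$ variables is among its projections.

**Theorem 2** *For all constants $r$ and $\epsilon>0$, it is NP-hard to distinguish between the following two kinds of samples.*

1. *Some monotone monomial has agreement rate at least $1-\epsilon$.*
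2. *Every Boolean function whose agreement rate lies outside $[\frac12-\epsilon,\frac12+\epsilon]$ is $r$-universal.*

The reduction also settles the relaxed problem.

**Corollary 3** *Let $\mathcal C\subseteq\mathcal H$ be closed under projections. If $\mathcal C$ is bounded or $\mathcal H$ contains all functions, then $\mathcal C/\mathcal H$-MA is solvable in polynomial time. Otherwise it is NP-hard to approximate within $2-\epsilon$ for every constant $\epsilon>0$, and minimizing disagreements is NP-hard to approximate within every constant factor.*

In other words, enlarging a projection-closed hypothesis class does not help at all until the class contains everything.

Excluding one projection is much weaker than bounding the VC dimension. Consider, for example, the functions with block sensitivity at most 4 at every input where they vanish. This class is closed under projections and omits the OR of five variables. It also contains the indicator of every subset of any code of relative distance greater than $2/5$. So its VC dimension is $2^{\Omega(n)}$, and it can memorize any sample of well-separated points. Theorem 2 applies to it nonetheless.

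Our proof starts from an inequality: multiplication by a function that is not $r$-universal is a bounded operator in the $r$-party box norm. From this we derive a junta theorem (Theorem 9). Suppose the input of such a function consists of independent blocks, and we change the distribution of each block without changing its low-order marginals. Then the effect on the mean of the function is due to boundedly many blocks. The exceptional blocks depend on the distribution, which in turn depends on them, and we find a consistent choice by Brouwer's fixed-point theorem. The reduction, from 2-to-1 games, reads a labeling off these blocks.

### 1.1 Related Work

The optimal result for halfspaces is due to Guruswami and Raghavendra [18] and to Feldman, Gopalan, Khot and Ponnuswami [13]. Weak learning of noisy monomials was shown to be NP-hard with bounded-width CNF hypotheses by Khot and Saket [23]. Feldman, Guruswami, Raghavendra and Wu [14] proved it for halfspaces, and Ghoshal and Saket [15] for functions of constantly many halfspaces. The last paper asks for an extension to functions of polynomial thresholds. This is a special case of Theorem 2 (see Corollary 18).

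Learning parities by low-degree polynomials was studied by Gopalan, Khot and Saket [16], and the optimal gap appears in [4]. Learning halfspaces over $\mathbb R^n$ by polynomial thresholds is treated in [10, 5]. Applebaum, Barak and Xiao [1] describe obstacles to proving NP-hardness when the hypothesis is unrestricted.

The closest classification is that of ten Cate [7], who determines the complexity of empirical risk minimization for every Boolean clone. Clones are closed under composition and are listed in Post's lattice. The cases of that classification with the optimal gap are conjunctions, disjunctions and parities. The classes considered here need not be closed under composition, and there are uncountably many of them.

Excluded minors of Boolean functions are central to promise constraint satisfaction (see, for example, [2]). Excluded patterns in product spaces underlie the regularity theorem of Chernikov and Towsner [8]. We use no results from these two lines of work.

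We do borrow several ideas. Blocks with matching moments come from [14], and are an instance of bounded indistinguishability [6]. Activating the same labels at many neighbors of one vertex follows the correlated sets of [12]. Iterated Cauchy–Schwarz over boxes goes back to Babai, Nisan and Szegedy [3] and to Gowers. Lemma 6 follows the pattern of Cotlar's proof that the Hilbert transform is bounded [9].

## 2 Preliminaries and Notation

We write $[m]=\{1,\dots,m\}$ and identify a point of $\{0,1\}^n$ with the set of its ones. For a bit string $z$, let $\chi(z)=(-1)^{|z|}$. For a set $T$ of positions, let $\chi_T(z)=\chi(z_T)$. Two distributions on $\{0,1\}^K$ are *$k$-wise indistinguishable* if they have the same marginal on every set of $k$ positions. All probability spaces are finite.

Let $W_1,\dots,W_r$ be independent random variables, where $r\ge2$, and put $N=2^r$. Take independent copies $W_j^0,W_j^1$ of each $W_j$. For a *corner* $\omega\in\{0,1\}^r$, let $W^\omega=(W_1^{\omega_1},\dots,W_r^{\omega_r})$. The *box norm* of a real function $g$ is defined by
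$$\|g\|^N=\mathbf E\prod_\omega g(W^\omega).$$
The Gowers–Cauchy–Schwarz inequality [17, Appendix B] states that
$$\Big|\mathbf E\prod_\omega g_\omega(W^\omega)\Big|\le\prod_\omega\|g_\omega\|.\tag{1}$$
In particular, $|\mathbf Eg|\le\|g\|$.

We also use the following consequence of hypercontractivity [24, Chapter 10]. For all $\lambda>0$ and $\rho<1$ there is a $\gamma>0$ with this property. Let $y$ have independent coordinates, each taking each of its possible values with probability at least $\lambda$. Obtain $y'$ by independently keeping each coordinate with some probability $\rho'\le\rho$ and resampling it otherwise. Then every event $E$ satisfies
$$\Pr[y\in E\text{ and }y'\in E]\le\Pr[y\in E]^{1+\gamma}.\tag{2}$$

### 2.1 The Problem

A *sample* $S$ is a multiset of examples $(x,b)\in\{0,1\}^n\times\{0,1\}$. The *agreement rate* $\mathtt{AgreeR}(h,S)$ is the fraction of examples with $h(x)=b$. Its maximum over the $n$-variable members of a class $\mathcal C$ is denoted $\mathtt{AgreeR}(\mathcal C,S)$.

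**Definition 4** *An $\alpha$-approximation algorithm for $\mathcal C/\mathcal H$-MA takes a sample $S$ and finds $h\in\mathcal H$ with*
$$\alpha\cdot\mathtt{AgreeR}(h,S)\ge\mathtt{AgreeR}(\mathcal C,S).$$
*For minimizing disagreements, the requirement is $1-\mathtt{AgreeR}(h,S)\le\alpha(1-\mathtt{AgreeR}(\mathcal C,S))$. The problem $\mathcal C$-MA is the case $\mathcal H=\mathcal C$.*

To avoid questions of representation, we only ask the algorithm to output the values of $h$ on the sample.

### 2.2 Projections and Box Norms

**Definition 5** *A projection of $h(x_1,\dots,x_n)$ is a function of variables $y_1,\dots,y_m$ obtained by replacing each $x_i$ by a member of $\{0,1,y_1,\bar y_1,\dots,y_m,\bar y_m\}$. The function $h$ is $r$-limited if it is not $r$-universal.*

The complement and the projections of an $r$-limited function are $r$-limited. If a projection-closed class omits some function, then all its members are $r$-limited for a single $r$. We always take $r\ge2$.

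**Lemma 6** *Let $h$ be $r$-limited, and suppose that each input bit of $h$ is a function of just one of $W_1,\dots,W_r$. Then $\|hg\|\le2N\|g\|$ for every real function $g$ of $W_1,\dots,W_r$.*

**Proof:** Let $\phi$ be an $r$-variable function that is not a projection of $h$. For every outcome of the copies, the map $\omega\mapsto h(W^\omega)$ is a projection of $h$, so it differs from $\phi$.

Put $g_\omega=hg$ if $\phi(\omega)=1$, and $g_\omega=g-hg$ otherwise. Then $\prod_\omega g_\omega(W^\omega)$ is identically zero. Expand this product and take expectations. One term equals $\pm\|hg\|^N$, and every other term has $g$ at one or more corners. By (1),
$$\|hg\|^N\le(\|hg\|+\|g\|)^N-\|hg\|^N.$$
Hence $(2^{1/N}-1)\|hg\|\le\|g\|$. The lemma follows because $2^{1/N}-1\ge1/(2N)$. □

If $F$ is a product of at most $N$ such functions, repeated use of the lemma gives
$$|\mathbf E[Fg]|\le M\|g\|,\qquad\text{where }M=(2N)^N.\tag{3}$$

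## 3 Hardness of Approximating $\mathcal C$-MA and $\mathcal C/\mathcal H$-MA

We first describe the starting problem and the two components of the reduction, blocks and lists. We combine them in Section 3.5.

### 3.1 Two-to-One Games

A *2-to-1 game* consists of vertex sets $U,V$, alphabets $\Sigma_U,\Sigma_V$, and an explicit distribution on edges $e=(u_e,v_e)$. Each edge carries a map $\pi_e:\Sigma_U\to\Sigma_V$ under which every element has at most two preimages. A labeling satisfies $e$ if $\pi_e$ sends the label of $u_e$ to the label of $v_e$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

**Theorem 7 ([11, 22])** *For every $\zeta>0$ there are fixed alphabets and a polynomial-time reduction from 3SAT to 2-to-1 games over them. Satisfiable formulas yield games of value at least $1-\zeta$, and unsatisfiable formulas yield games of value at most $\zeta$.*

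### 3.2 Indistinguishable Blocks

Each label will be represented by a block of $K$ variables. We fill the blocks from the following two distributions, which form a standard dual witness for the approximate degree of OR.

**Lemma 8** *For every $k\ge1$ and rational $\beta\in(0,1)$ there are an integer $K$ and $k$-wise indistinguishable distributions $\mu_0,\mu_1$ on $\{0,1\}^K$ such that $\Pr_{z\sim\mu_b}[|z|=b]\ge1-\beta$. All their probabilities are positive and rational.*

**Proof:** Let $D=\{0,1,m,2m,\dots,km\}$, and for $w\in D$ let
$$a_w=\prod_{w'\in D\setminus\{w\}}(w-w')^{-1}.$$
By Lagrange interpolation, $\sum_wa_wp(w)=0$ for every polynomial $p$ of degree at most $k$. As $m\to\infty$, the numbers $a_0$ and $a_1$ have opposite signs and magnitude $\Theta(m^{-k})$. All other $a_w$ are $O(m^{-k-1})$.

Normalizing the positive and negative parts of $a$ thus gives two distributions on $D$ with the same first $k$ moments. For large $m$, one has mass at least $1-\beta/2$ on 0 and the other has mass at least $1-\beta/2$ on 1.

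Take $K=km$. Draw a weight from one of these distributions, and then a uniform string of that weight. The probability that $j$ given bits are all 1 is a polynomial of degree $j$ in the weight, so the two resulting distributions are $k$-wise indistinguishable. Finally, mix each with the uniform distribution, giving the latter weight $\beta/2$. □

An arbitrary function of many blocks can tell $\mu_0$ from $\mu_1$ by counting empty blocks. Our junta theorem says that a limited function can do so only through a few particular blocks. Call a distribution on $\{0,1\}^K$ *$\lambda$-positive* if every string has probability at least $\lambda$.

**Theorem 9** *For all $r,K,k$ and $\lambda,\delta>0$ there is a $d$ with the following property. Let $A$ be any finite set. For each $a\in A$, let $\nu_a$ and $\nu'_a$ be $\lambda$-positive, $r^2$-wise indistinguishable distributions on $\{0,1\}^K$. Let $h_1,\dots,h_k$ be $r$-limited functions on $(\{0,1\}^K)^A$. Then there are distributions $\nu''_a$ such that*

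1. *$\nu''_a=\nu'_a$ for all but at most $d$ indices $a$, and for every $a$ with $\nu_a=\nu'_a$;*
2. *$|\mathbf E_\nu h_i-\mathbf E_{\nu''}h_i|\le\delta$ for all $i$, where $\nu$ and $\nu''$ denote the product distributions.*

### 3.3 Finding the Exceptional Blocks

We now prove Theorem 9. The first lemma shows that correlation with long parities cannot be spread thinly over many blocks, even after conditioning on side information.

Let $(x_a,y_a)$, for $a\in A$, be independent pairs. Here $x_a$ is a bit string, and $y_a$ takes each of its possible values with probability at least $\lambda$. Some values of $y_a$ are designated *open*. Given an open value, $x_a$ has at least $r$ *free* bits and its other bits are determined. The free bits then have density $1+\alpha_a\chi_a$ with respect to the uniform distribution, where $\chi_a$ is their parity character and $\alpha_a=\alpha_a(y_a)\in[-\frac12,\frac12]$.

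Put $\xi_a=\chi_a-\alpha_a$ if $y_a$ is open, and $\xi_a=0$ otherwise. Let $F(x)$ be a product of at most $N$ $r$-limited functions, and define
$$c_a(y)=\mathbf E[F\xi_a\mid y],\qquad q_a=\mathbf E\,c_a(y)^2.$$
Given $y$, the $\xi_a$ are independent, with mean zero and variance at most 1. By Bessel's inequality, $\sum_ac_a(y)^2\le1$, and hence $\sum_aq_a\le1$.

**Lemma 10** *For every $\eta>0$ there is a $\kappa=\kappa(r,\lambda,\eta)>0$ such that $\sum_{a:\,q_a\le\kappa}q_a\le\eta$.*

**Proof:** We treat small and large values of $c_a(y)$ separately.

*Small values.* Fix $y$. Generate the free bits of each open block by tossing a fair coin. On heads they are uniform, and on tails they have density $1+2\alpha_a\chi_a$. Since $(\chi_a-\alpha_a)(1+\alpha_a\chi_a)=(1-\alpha_a^2)\chi_a$, we have
$$c_a=2(1-\alpha_a^2)\,\mathbf E[F\chi_a\mathbf 1_{a\text{ is heads}}\mid y].$$
For a set $J$ of open blocks, it follows that
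$$\sum_{a\in J}|c_a|\le2\,\mathbf E[Fg\mid y],\qquad\text{where }g=\sum_{a\in J\text{ heads}}\operatorname{sign}(c_a)\chi_a.$$

Condition on the coins and on all bits that $g$ does not read. Split the free bits of each block read by $g$ into $r$ nonempty parts, and let $W_j$ consist of all the $j$th parts.

Expanding $\|g\|^N$ gives one term for each assignment of blocks to corners. A term vanishes if some block is assigned to exactly one or exactly two corners, because some copy of one of its parts then occurs exactly once. At most $N^N|J|^{N/3}$ terms remain, so $\|g\|\le N|J|^{1/3}$. By (3),
$$\sum_{a\in J}|c_a|\le2MN|J|^{1/3}.$$
The $j$th largest $|c_a|$ is therefore at most $2MNj^{-2/3}$. For $\tau\le1$ this gives
$$\sum_{a:\,|c_a|\le\tau}c_a^2\le\sum_{j\ge1}\min\{\tau^2,\,4M^2N^2j^{-4/3}\}=O_r(\sqrt\tau).$$
Fix $\tau$ so that this is at most $\eta/2$.

*Large values.* Let $A'=\{a:q_a\le\kappa\}$, and let $E_a$ be the event $|c_a(y)|>\tau$. At most $\tau^{-2}$ of these events hold at any $y$. For $a\in A'$ we have $\Pr[E_a]\le\kappa/\tau^2$. Now put
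$$g=\sum_{a\in A'}\mathbf 1_{E_a}c_a\xi_a,\qquad\text{so that}\qquad\mathbf E[Fg]=\mathbf E\sum_{a\in A'}\mathbf 1_{E_a}c_a^2.$$

Assign each pair $(x_a,y_a)$ independently to a uniform $j\in[r]$, and let $W_j$ consist of the pairs assigned to $j$. Expand $\|g\|^N$ and condition on both copies of every $y_a$. Terms in which all corners receive different blocks vanish. Since $|c_a\xi_a|\le2$,
$$\|g\|^N\le(2\tau^{-2})^N\sum_{\omega\ne\omega'}\sum_{a\in A'}\Pr[y^\omega\in E_a\text{ and }y^{\omega'}\in E_a].$$

After averaging over the assignment, the pair $(y^\omega,y^{\omega'})$ is distributed as in (2), with $\rho'\le1-1/r$. So the average of the inner sum is at most $\tau^{-2}(\kappa/\tau^2)^\gamma$, where $\gamma=\gamma(r,\lambda)$. For small enough $\kappa$, some assignment has $\|g\|\le\eta/(2M)$. Then (3) gives $\mathbf E[Fg]\le\eta/2$. Adding the two contributions proves the lemma. □

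The next lemma moves the blocks a short distance along a single character.

**Lemma 11** *For all $r,K,k$ and $\lambda,\delta>0$ there is a $d_0$ with the following property. Let $\nu_a$, for $a\in A$, be $\lambda$-positive distributions on $\{0,1\}^K$, and let $h_1,\dots,h_k$ be $r$-limited. Let $T\subseteq[K]$ have size at least $r^2$, and let $|\theta_a|\le\lambda/(2N)$. Then there are numbers $s_a\in[0,1]$, all but at most $d_0$ of them equal to 1, such that replacing every mass function $\nu_a$ by $\nu_a+s_a\theta_a\chi_T$ changes each $\mathbf Eh_i$ by at most $\delta$.*

**Proof:** We would like to repeat the proof of Lemma 6 with $g$ replaced by the difference of the two product distributions. That difference is not a bounded function, so we construct a substitute for the box norm and prove an approximate Cauchy–Schwarz inequality for it.

*A box with a switch at each corner.* For now let $s\in[0,1]^A$ be arbitrary. Put $m_a=2s_a\theta_a/\lambda$, so that $|m_a|\le1/N$. Partition $T$ into sets $T_1,\dots,T_r$ of size at least $r$ each. Write $\nu_a$ as a mixture of the uniform distribution, with weight $p=\lambda2^{K-1}$, and a remainder distribution.

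Given switches $\sigma=(\sigma_\omega)_{\omega\in\{0,1\}^r}$ with values in $\{0,1\}$, we define a distribution $P_\sigma$ on $N$ inputs $x^\omega$. Blocks are independent, and each is *active* with probability $p$.

- An inactive block is drawn from its remainder distribution and is the same at all corners.
- In an active block $a$, the bits outside $T$ are uniform and are the same at all corners. Independently, we draw strings $z_j^0,z_j^1\in\{0,1\}^{T_j}$, for $j\in[r]$, with joint density
$$1+m_a\sum_\omega\sigma_\omega\prod_{j\in[r]}\chi(z_j^{\omega_j}).$$
At corner $\omega$, the positions $T_j$ hold $z_j^{\omega_j}$.

Block $a$ of $x^\omega$ then has distribution $\nu_a+\sigma_\omega s_a\theta_a\chi_T$. Moreover, for any $h$, the map $\omega\mapsto h(x^\omega)$ is always a projection of $h$.

Let $h$ be one of $h_1,\dots,h_k$. We use three *types* of corner. Each type specifies a function $f$ and weights $w(0),w(1)$ for the switch.

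| type | $f$ | $w(0)$ | $w(1)$ |
|---|---|---|---|
| $\mathsf e$ | $1$ | $1$ | $0$ |
| $\mathsf o$ | $1$ | $-1$ | $1$ |
| $\mathsf u$ | $h$ | $-1$ | $1$ |

For an assignment $v$ of types to corners, let
$$\Lambda(v)=\sum_\sigma\Big(\prod_\omega w_\omega(\sigma_\omega)\Big)\,\mathbf E_{P_\sigma}\prod_\omega f_\omega(x^\omega).$$
If $v$ has type $\mathsf u$ at one corner and $\mathsf e$ at all others, then $\Lambda(v)$ is the change in $\mathbf Eh$ that we must bound.

*Covariance of opposite faces.* Fix $h$, $v$, $\sigma$ and a direction $j\in[r]$. Let $y_a$ record everything drawn for block $a$, including whether it is active, except for $z_j^0$ and $z_j^1$. The distribution of $y$ does not depend on $\sigma$ or $s$.

Given $y$, the two missing strings of an active block have joint density
$$1+\alpha_a^0\chi(z_j^0)+\alpha_a^1\chi(z_j^1),\qquad\text{where }\alpha_a^b=m_a\sum_{\omega:\,\omega_j=b}\sigma_\omega\prod_{i\ne j}\chi(z_i^{\omega_i}).$$
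Note that $|\alpha_a^b|\le\frac12$.

Let $F_b=\prod_{\omega:\,\omega_j=b}f_\omega(x^\omega)$. It depends only on $y$ and on the strings $z_j^b$ of the active blocks. For an active block $a$, let
$$\psi_a^b=\frac{\chi(z_j^b)-\alpha_a^b}{\sqrt{1-(\alpha_a^b)^2}}.$$
For a set $J$ of active blocks, let $\widehat F_b(J)=\mathbf E[F_b\prod_{a\in J}\psi_a^b\mid y]$.

Once their parities are also given, the missing strings are independent and uniform on their parity classes. Expanding the conditional expectations of $F_0$ and $F_1$ in the orthonormal products of the $\psi_a^b$ therefore gives
$$\operatorname{Cov}(F_0,F_1\mid y)=\sum_{J\ne\emptyset}\widehat F_0(J)\widehat F_1(J)\prod_{a\in J}\frac{-\alpha_a^0\alpha_a^1}{\sqrt{(1-(\alpha_a^0)^2)(1-(\alpha_a^1)^2)}}.$$
Each factor in the last product has magnitude at most $1/3$, and it vanishes when $s_a=0$. Hence
$$|\operatorname{Cov}(F_0,F_1\mid y)|\le\frac12\sum_{b\in\{0,1\}}\ \sum_{a:\,s_a>0}\ \sum_{J\ni a}3^{-|J|}\widehat F_b(J)^2.\tag{4}$$

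To apply Lemma 10 to $F_b$, enlarge the side information as follows. Each active block independently reveals $\chi(z_j^b)$ with probability $1/3$. Declare a block open if it is active and has not revealed this parity; its free bits are $z_j^b$. Every possible value of the enlarged $y_a$ has probability at least some $\lambda'=\lambda'(\lambda,K)>0$.

By orthonormality, the quantities $q_a$ of Lemma 10 satisfy
$$q_a=\mathbf E_y\Big[\frac23\big(1-(\alpha_a^b)^2\big)\sum_{J\ni a}3^{1-|J|}\widehat F_b(J)^2\Big]\ge\mathbf E_y\sum_{J\ni a}3^{-|J|}\widehat F_b(J)^2.\tag{5}$$
The sums are empty when $a$ is inactive.

*Choosing $s$.* Let $\eta>0$ be fixed later, and put $\kappa=\kappa(r,\lambda',\eta)$. Let $Q_a(s)$ be the sum of $q_a$ over all choices of $h,v,\sigma,j,b$. The number $B$ of these choices depends only on $k$ and $r$. Each $Q_a$ is continuous in $s$, and $\sum_aQ_a(s)\le B$.

By Brouwer's theorem, some $s\in[0,1]^A$ satisfies
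$$s_a=\max\{0,\min\{1,\,2-2Q_a(s)/\kappa\}\}\qquad\text{for all }a.$$
Fix this $s$. If $s_a<1$ then $Q_a>\kappa/2$, so there are at most $d_0=2B/\kappa$ such indices. If $s_a>0$ then $Q_a<\kappa$. By (4), (5) and Lemma 10, for every $h,v,\sigma,j$ we have
$$\mathbf E_y|\operatorname{Cov}(F_0,F_1\mid y)|\le\eta.\tag{6}$$

*Folding.* Fix a direction $j$. The conditional mean $\mathbf E[F_b\mid y]$ depends only on $y$ and on the types and switches of the face $\omega_j=b$. The dependence is the same for both values of $b$. Let $D_b(y)$ be the weighted sum of this conditional mean over the switches of that face. Then $|D_b|\le2^{N/2}$, and (6) gives
$$|\Lambda(v)-\mathbf E[D_0D_1]|\le2^N\eta.$$

Let $v'$ be obtained from $v$ by copying the types of face $b$ onto the opposite face. In the same way, $|\Lambda(v')-\mathbf ED_b^2|\le2^N\eta$. By Cauchy–Schwarz,
$$|\Lambda(v)|\le2^N\Big(\sqrt{|\Lambda(v')|+\eta}+\eta\Big).\tag{7}$$

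Call a quantity *negligible* if its magnitude is bounded by a function of $r$ and $\eta$ that tends to 0 with $\eta$. Choose a corner. For each of the $r$ directions in turn, copy the face that contains this corner. In the end every corner has its type. So (7) yields the following principle: if $\Lambda$ is negligible when all corners have a certain type, then it is negligible whenever at least one corner has that type.

When all corners have type $\mathsf o$, we have $\Lambda=0$. Thus $\Lambda$ is negligible whenever $\mathsf o$ occurs.

Next, let $\phi$ be an $r$-variable function that is not a projection of $h$. Under every $P_\sigma$,
$$\prod_{\phi(\omega)=1}h(x^\omega)\prod_{\phi(\omega)=0}\big(1-h(x^\omega)\big)=0.$$
Expand, take expectations, and sum over $\sigma$ with weights $(-1,1)$ at every corner. One resulting term is $\pm\Lambda(\mathsf u,\dots,\mathsf u)$. Each of the others has a corner of type $\mathsf o$. Hence $\Lambda(\mathsf u,\dots,\mathsf u)$ is negligible.

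By the principle above, $\Lambda$ is negligible whenever $\mathsf u$ occurs. In particular, the change in $\mathbf Eh$ is negligible. It remains to choose $\eta=\eta(r,\delta)$ small enough. □

**Proof of Theorem 9:** By indistinguishability,
$$\nu'_a-\nu_a=\sum_{|T|>r^2}w_{a,T}\chi_T,\qquad\text{with }|w_{a,T}|\le2^{1-K}.$$
We move from $\nu$ toward $\nu'$ in $m=\lceil8N/\lambda\rceil$ rounds. A round has one step for each $T$, in which we try to add $(w_{a,T}/m)\chi_T$ to the distribution of each block $a$.

Every point of this path is within $2/m$, in each probability, of the segment joining $\nu_a$ to $\nu'_a$. It is therefore $(\lambda/2)$-positive. Each step size is at most $\lambda/(4N)$.

At each step apply Lemma 11 with positivity $\lambda/2$ and error $\delta/(m2^K)$. A block that receives $s_a<1$ makes this partial step and is given $\theta_a=0$ from then on. At most $d=m2^Kd_0$ blocks ever stop, and all the others reach $\nu'_a$. A block with $\nu_a=\nu'_a$ never moves. The errors add up to at most $\delta$. □

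### 3.4 Random Lists

Each example will contain a background that is independent of its label. A *list* is a finite sequence of sets of variables, which we call *pieces*. To *thin* a list with parameter $\ell$, draw $\rho$ from $\mathrm{Bin}(\ell,\frac12)/\ell$, and then keep each piece independently with probability $\rho$.

For a tuple $X$ of lists, let $B_X$ be the union of the pieces kept when the lists are thinned independently. Given $h$ and $\delta$, define
$$G_X(z)=\mathbf E\,h(B_X\cup z).$$
Call a set $z$ *visible against $X$* if $|G_X(z)-G_X(\emptyset)|\ge\delta$.

**Lemma 12** *For all $r$ and $\delta\in(0,1)$ there are $\ell,t,L_0$ with the following property. Let $h$ be $r$-limited, and let $X_1,\dots,X_t$ be lists whose pieces are all pairwise disjoint. Then fewer than $\delta t$ of the lists contain $L_0$ pieces that are visible against the other $t-1$ lists.*

**Proof:** Let $\ell$ be a large multiple of $r$, and let $t=\lceil\delta2^\ell/20\rceil$. Then $t2^{-\ell}\le\delta/16$. Choose $L_0$ so that $t\sqrt{\ell/L_0}\le\delta/16$.

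Suppose the conclusion fails. After complementing $h$ if necessary, there is a set $J$ of at least $\delta t/2$ indices with the following property. For each $i\in J$, the list $X_i$ contains a collection $\Phi_i$ of at least $L_0/2$ pieces, each of which *increases* the expectation by at least $\delta$ against the other lists.

We build two random projections $f,f'$ of $h$ on variables $y\in\{0,1\}^\ell$. Choose independent uniform points $p_1,\dots,p_t\in\{0,1\}^\ell$. For each piece of $X_i$, choose a uniform $j\in[\ell]$ and replace all its variables by the literal $y_j\oplus p_{i,j}$. Set all other variables to 0. This defines $f$. To obtain $f'$, also choose a uniform piece of $\Phi_i$ for each $i\in J$, and set its variables to 1 instead.

Given $y$ and the points, the input to $h$ in $f(y)$ contains each piece of $X_i$ independently with probability $\rho_i=|y\oplus p_i|/\ell$. Suppose $\rho_i>0$. Forcing in a random piece of $\Phi_i$ multiplies the probability of an outcome by $Y/(\rho_i|\Phi_i|)$, where $Y$ counts the pieces of $\Phi_i$ present. This ratio has variance at most $2\ell/L_0$. So the distribution changes by at most $\sqrt{\ell/L_0}$ in total variation.

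For uniform $y$, some $\rho_i$ vanishes with probability at most $t2^{-\ell}$. Therefore
$$\mathbf E[f'(y)-f(y)]\le\delta/8.$$
At $y=p_i$ with $i\in J$, we have $\rho_i=0$, and in $f$ the other lists are thinned independently. The same estimate, applied to those lists, gives
$$\mathbf E[f'(p_i)-f(p_i)]\ge\delta-\delta/8.$$
Define
$$g(y)=\frac{2^\ell}{|J|}\sum_{i\in J}\big(\mathbf 1_{y=p_i}-2^{-\ell}\big).$$
The two estimates show that $\mathbf E[(f'-f)g]\ge3\delta/4$. Split $y$ into $r$ parts of equal length. Lemma 6, applied to $f$ and to $f'$, gives $\mathbf E\|g\|\ge3\delta/(16N)$.

We show that in fact $\mathbf E\|g\|^N\to0$ as $\ell\to\infty$. The factor $2^\ell/|J|$ is at most $40/\delta^2$. Expand the expected product of $g$ at $N$ fixed points, and group the factors of each term by their index $i$.

Each index that occurs contributes $O(2^{-\ell})$, and $|J|\le2^\ell$. So the expected product is $O(1)$. If the points are distinct, an index occurring once contributes 0, and an index occurring more often contributes $O(2^{-2\ell})$. The expected product is then $O(2^{-\ell})$.

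The corners of a random box are distinct except with probability at most $r2^{-\ell/r}$. Hence $\mathbf E\|g\|^N=O(2^{-\ell/r})$, with constants depending only on $r$ and $\delta$. This is a contradiction for large $\ell$. □

### 3.5 Main Reduction

**Theorem 13** *For all constants $r$ and $\epsilon>0$ there is a polynomial-time algorithm that turns a 3CNF formula into a sample $S$ with the following properties.*

1. *Every point of $S$ has a bounded number of ones.*
2. *If the formula is satisfiable, there is a set $I$ of variables such that $|x\cap I|=b$ for at least a $1-\epsilon$ fraction of the examples $(x,b)$.*
3. *If the formula is unsatisfiable, then $|\mathtt{AgreeR}(h,S)-\frac12|\le\epsilon$ for every $r$-limited $h$.*

**Proof:** We may take $\epsilon<1/2$ to be rational. We construct a distribution on examples with polynomial support and explicit rational probabilities. Running the construction with $\epsilon/2$ and rounding the probabilities then gives a multiset.

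Choose the constants in the following order.

- Put $\delta=\epsilon^2/200$, and take $\ell,t,L_0$ from Lemma 12.
- Put $\beta=\epsilon/(10t)$ and $\eta=2\beta$. Take $r^2$-wise indistinguishable distributions $\mu_0,\mu_1$ on $\{0,1\}^K$ from Lemma 8.
- Choose $\lambda\le2^{-K}/\ell$ so that both are $\lambda$-positive. Take $d$ from Theorem 9 with $k=(\ell+1)^{t-1}$ functions and error $\epsilon/2$.
- Put $q=\eta^d\epsilon^2/32$ and $R=\lceil4/q^2\rceil$.
- Choose $\zeta\le\epsilon/(2tR)$ with $d\eta^{-d}\sqrt\zeta\le\epsilon^2/16$. Apply Theorem 7 to obtain a game.
- Choose $L$ so that $L$ independent trials, each with success probability $q2^{-K|\Sigma_U|-1}$, give at least $L_0$ successes with probability at least $3/4$.
- Choose an integer $Q\ge(tL+1)^2/\delta$.

The variables are the tuples $(u,s,a,j)\in U\times[Q]\times\Sigma_U\times[K]$. We call $s$ a *slot*. The variables with given $u$ and $s$ form a *cell*, which has one block of $K$ variables for each label $a$. A *configuration* is a subset of a cell. Its *support* is the set of labels whose blocks it meets.

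A *random list* is generated as follows.

1. Let $v\in V$ be the endpoint of a random edge. Draw $R$ independent edges conditioned on having endpoint $v$.
2. Draw independent sets $M_1,M_2\subseteq\Sigma_V$, each containing every label independently with probability $\eta$.
3. Draw $L$ pieces independently. For each piece, choose one of the $R$ edges, $e$, and a slot $s$, both uniformly. The piece is a uniform configuration of the cell $(u_e,s)$ with support inside $\pi_e^{-1}(M_1\cup M_2)$.

A *random example* is generated as follows.

1. Draw a tuple $X$ of $t-1$ independent random lists, and thin them to obtain $B_X$.
2. Independently, let $u\in U$ be the endpoint of a random edge. Draw a uniform slot $s$ and a uniform bit $b$.
3. Draw a configuration $z$ of the cell $(u,s)$ whose blocks are independent with distribution $\mu_b$.
4. Output $(B_X\cup z,\,b)$.

Only boundedly many choices are made. So the support has polynomial size, and property 1 holds.

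**Claim 14** *Property 2 holds.*

**Proof:** Take a labeling of value at least $1-\zeta$. Let $I$ consist of all variables $(u,s,a,j)$ in which $a$ is the label of $u$.

A piece of a random list can meet $I$ only if one of the $R$ edges is unsatisfied or the label of $v$ lies in $M_1\cup M_2$. This has probability at most $R\zeta+2\eta$. Exactly one block of the cell $(u,s)$ belongs to $I$, so $|z\cap I|=b$ except with probability at most $\beta$. The total failure probability is at most $t(R\zeta+4\beta)+\beta\le\epsilon$. □

Now suppose that the game has value at most $\zeta$ and that an $r$-limited $h$ violates property 3. After complementing $h$ if necessary,
$$\mathbf E[h\mid b=1]-\mathbf E[h\mid b=0]>2\epsilon.$$

Call a triple $(X,u,s)$ *good* if the slots of the pieces of $X$ and the slot $s$ are all different, and
$$\mathbf E_{z\sim\mu_1^{\Sigma_U}}G_X(z)-\mathbf E_{z\sim\mu_0^{\Sigma_U}}G_X(z)\ge\epsilon,\tag{8}$$
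where $z$ is placed in the cell $(u,s)$. Inequality (8) holds with probability at least $\epsilon$, and slots collide with probability at most $\delta$. So a random triple is good with probability at least $\epsilon/2$.

**Claim 15** *For every good triple there is a set $Z=Z(X,u,s)$ of at most $d$ labels with the following property. For each edge $e$ at $u$, with probability at least $\epsilon/4$ over $M_1$, the cell $(u,s)$ has a configuration that is visible against $X$ and has support inside $Z\cup\pi_e^{-1}(M_1)$.*

**Proof:** There are $k$ possible vectors of thinning probabilities for $X$. For each vector, form a projection of $h$ as follows. Keep the variables of the cell. Identify the variables of each piece with one new variable, or with a constant if its thinning probability is 0 or 1. Set all remaining variables to 0.

Use different new variables for different vectors. Give each new variable its thinning probability, and pad it with $K-1$ unused uniform bits to form a $\lambda$-positive block. We now have $k$ $r$-limited functions on one product space. The function $G_X$ is a fixed convex combination of their expectations over the new blocks.

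Apply Theorem 9 with $\nu_a=\mu_1$ and $\nu'_a=\mu_0$ on the blocks of the cell, and with $\nu_a=\nu'_a$ on the new blocks. Let $Z$ be the set of blocks where $\nu''$ differs from $\nu'$. These all belong to the cell.

Draw $z\sim\mu_0^{\Sigma_U}$, and obtain $z'$ by redrawing the blocks in $Z$ from $\nu''$. By (8),
$$\mathbf E[G_X(z')-G_X(z)]\ge\epsilon/2.$$
So the difference is at least $\epsilon/4$ with probability at least $\epsilon/4$. When this happens, one of $z,z'$ is visible, because $\epsilon/8\ge\delta$.

The image under $\pi_e$ of the support of $z$ contains each label independently with probability at most $2\beta=\eta$. It can therefore be coupled with $M_1$ so that it is always a subset of $M_1$. Under this coupling, both $z$ and $z'$ have support inside $Z\cup\pi_e^{-1}(M_1)$. □

For triples that are not good, put $Z=\emptyset$.

**Claim 16** *With probability at least $\epsilon^2/64$ over $X$ and one further independent random list, that list contains $L_0$ pieces visible against $X$.*

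**Proof:** Let $v,M_1,M_2$ belong to the new list. Below, $(e,s)$ denotes a random edge at $v$ together with a uniform slot, and $Z_{e,s}=\pi_e(Z(X,u_e,s))$.

Let $H(e,s)$ be the indicator that $(X,u_e,s)$ is good and that the event in Claim 15 holds. Put
$$p=\mathbf E_{e,s}H(e,s),\qquad Y=\mathbf E_{e,s}\Big[H(e,s)\,\eta^{-|Z_{e,s}|}\,\mathbf 1_{Z_{e,s}\subseteq M_2}\Big].$$
By Claim 15, $\mathbf Ep\ge\epsilon^2/8$. Given $X,v,M_1$, the mean of $Y$ is $p$, and terms of $Y$ with disjoint sets $Z_{e,s}$ are independent. Thus, for two independent pairs at the same $v$,
$$\mathbf E(Y-p)^2\le\eta^{-2d}\Pr[Z_{e,s}\cap Z_{e',s'}\ne\emptyset].$$

The last probability is at most $d^2\zeta$. To see this, fix $X$ and label the game at random. Each $u$ picks a slot $s$ and takes a uniform element of $Z(X,u,s)$. Each $v$ picks a pair $(e',s')$ and takes a uniform element of $Z_{e',s'}$. Empty sets give arbitrary labels. The expected value of this labeling is at least the intersection probability divided by $d^2$, and it is at most $\zeta$.

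By the choice of $\zeta$, we get $\mathbf E|Y-p|\le\epsilon^2/16$. Since $p\le1$, this gives $\mathbf E\min\{Y,1\}\ge\epsilon^2/16$. So $Y\ge\epsilon^2/32$ with probability at least $\epsilon^2/32$. Condition on values of $X,v,M_1,M_2$ for which this holds.

Call $(e,s)$ *usable* if the cell $(u_e,s)$ has a visible configuration with support inside $\pi_e^{-1}(M_1\cup M_2)$. Every pair that contributes to $Y$ is usable. So a random pair is usable with probability at least $\eta^dY\ge q$.

By Chebyshev's inequality, with probability at least $3/4$ over the $R$ edges of the list, at least a $q/2$ fraction of the pairs formed from these edges are usable. Each piece is then visible, independently, with probability at least $q2^{-K|\Sigma_U|-1}$. By the choice of $L$, the overall probability of having $L_0$ visible pieces is at least
$$\frac{\epsilon^2}{32}\cdot\frac34\cdot\frac34\ge\frac{\epsilon^2}{64}.\qquad\square$$

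To finish, draw $t$ independent random lists. Count those that contain $L_0$ pieces visible against the others. By Claim 16 and symmetry, the expected count is at least $t\epsilon^2/64$.

On the other hand, all slots are different except with probability at most $\delta$. When they are different, Lemma 12 bounds the count by $\delta t$. So the expected count is at most $2\delta t=t\epsilon^2/100$. This contradiction proves property 3. □

### 3.6 Results and Applications

**Theorem 17 (same as 2)** *For all constants $r$ and $\epsilon>0$, it is NP-hard to distinguish samples on which a monotone monomial has agreement rate at least $1-\epsilon$ from samples on which every $r$-limited function has agreement rate within $\epsilon$ of $1/2$.*

**Proof:** Complement every coordinate and every label in the sample of Theorem 13. In the satisfiable case, the monomial $\bigwedge_{i\in I}x_i$ has agreement rate at least $1-\epsilon$. Complementing the inputs and the output of a function preserves the property of being $r$-limited, so property 3 is unaffected. □

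**Proof of Corollary 3 and Theorem 1:** Suppose every member of $\mathcal C$ depends on at most $k$ variables. Then $\mathcal C$ consists of the projections of finitely many $k$-variable functions, and we can try all $O(n^k)$ candidates. If $\mathcal H$ contains all functions, we give each sample point its more frequent label.

In the remaining case, all members of $\mathcal H$ are $r$-limited for some $r$, and $\mathcal C$ is unbounded. Simon [25] proved that a function depending on $n$ variables has sensitivity $\Omega(\log n)$. So for each $m$, some member of $\mathcal C$ has a point with $m$ sensitive coordinates. Fix the other coordinates and negate variables as needed. This gives an $m$-variable function $f_m\in\mathcal C$ whose value at the origin differs from its value at every unit vector.

One value $c=f_m(0)$ occurs for infinitely many $m$. By setting surplus variables to 0, we may assume that it occurs for all $m$.

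Apply Theorem 13, and complement all labels if $c=1$. If the formula is satisfiable, then $f_{|I|}$, applied to the variables in $I$, is a member of $\mathcal C$ with agreement rate at least $1-\epsilon$. Otherwise every member of $\mathcal H$ has agreement rate at most $\frac12+\epsilon$.

As $\epsilon\to0$, the ratio of these agreement rates tends to 2, and the ratio of the disagreement rates tends to infinity. This proves Corollary 3. Theorem 1 is the case $\mathcal H=\mathcal C$. □

As usual, a learner can be run on the uniform distribution over the sample. So in the hard case, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner with efficiently evaluable hypotheses in $\mathcal H$ achieves a constant advantage. This holds even when a member of $\mathcal C$ is promised to have arbitrarily small constant error.

Combining several hypotheses does not help either.

**Corollary 18** *Let $\mathcal H$ be closed under projections and omit some function, and let $k$ be a constant. For every constant $\epsilon>0$, it is NP-hard to find a Boolean function of $k$ members of $\mathcal H$ with agreement rate above $\frac12+\epsilon$, even if some monomial has agreement rate at least $1-\epsilon$.*

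**Proof:** Let the members of $\mathcal H$ be $r$-limited. By Theorem 2, it suffices to show that all such combinations are $m$-limited for some $m=m(r,k)$.

Take $m$ to be a multiple of $r$, and split $\{0,1\}^m$ into $r$ equal factors. Any $m$-variable projection $F$ of a combination is a sum of at most $2^k$ products of $k$ $r$-limited functions. By Lemma 6,
$$|\mathbf E[Fg]|\le(4N)^k\|g\|\qquad\text{for every }g.$$
A random function $g$ with values $\pm1$ has $\mathbf E\|g\|^N\le r2^{-m/r}$. For large $m$, fix such a $g$ of sufficiently small norm. The function $F=(1+g)/2$ has $\mathbf E[Fg]\ge(1-\|g\|)/2$, so it is not a projection of any combination. □

Polynomial threshold functions of degree $D$ omit the parity of $D+1$ variables, so Corollary 18 answers the question of [15]. It also applies to any bounded combination of polynomial thresholds, bounded-degree polynomials modulo fixed integers, bounded-width CNF and DNF formulas, and arbitrary lookup tables on codes of constant relative distance.

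## 4 Discussion and Further Work

The classification is complete for constant $\epsilon$, but the constants in the reduction are very large. We do not obtain a useful second-order term of the kind proved for monomials in [12]. It would be interesting to know how quickly $r$ and $1/\epsilon$ can grow with the number of variables. We also do not know whether the order $r^2$ in Theorem 9 can be lowered to $O(r)$.

Theorem 2 says nothing about hypotheses that are universal but limited in size, such as DNF formulas or circuits of polynomial size. For general circuits, the obstacles of [1] remain.

Finally, Theorem 1 uses closure under negation of variables. Without it there are further easy cases. For instance, the best monotone function can be found by a minimum cut. Our soundness analysis covers such a class whenever its members are $r$-limited for some $r$, and classifying the remaining classes is open.
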